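# Optimal Dimensionality for Discrete Integration via Random Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete integration can be reduced to model counting by adding fresh variables that simulate the weights. Dudek, Fried and Meel showed that this increase in dimensionality pays off in practice, and that the number of added variables then limits scalability. We determine how many added variables are needed. The answer depends on the *total bias* $b=\sum_{i=1}^n|W(x_i)-W(\neg x_i)|$ of the weight function $W$. Under a mild bound on the most extreme weight, polynomial-time black-box reductions that estimate the integral need no added variables when $b=O(\log^2 n)$, and need $\Theta(b/\log n)$ of them when $b=\omega(\log^2 n)$. Moreover, $O(n/\log n)$ variables suffice for all weights of polynomial bit length. Our reduction conjoins random clauses to the formula and combines the resulting counts according to a discrete stable law. The matching lower bound holds for each weight function separately. It applies to adaptive reductions that use an exact model counter and a SAT solver with unlimited XOR constraints.

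## 1 Introduction

In *discrete integration*, or weighted model counting, the input is a Boolean formula $F$ and a weight for each literal. The task is to compute the total weight $W(F)$ of the solutions of $F$. The problem underlies probabilistic inference, network reliability and the quantitative verification of neural networks. Its unweighted case, model counting, is served by hashing-based tools such as ApproxMC [4], which call a SAT solver on $F$ together with XOR constraints.

A successful way to use these tools for weighted problems is to conjoin $F$ with a formula $\Omega$ containing fresh variables, so that heavier assignments have more extensions. Chakraborty et al. [3] did this for dyadic weights. The DeWeight reduction of Dudek, Fried and Meel [8] handles a weight $p/q$ with $\lceil\log_2\max(p,q-p)\rceil$ fresh variables. They called the effect the *boon of dimensionality*. They also reported two limitations: the number of variables that the counter can handle, and the dependence on the bit length of the weights. This leaves a basic question. Is an increase in dimensionality necessary, and if so, how large must it be?

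We answer this question for *black-box* reductions, which access $F$ only by conjoining constraints to it and calling a counter or a solver. Each variable $x_i$ costs about $|W(x_i)-W(\neg x_i)|/\log n$ fresh variables, regardless of the precision of its weight. The table gives some examples. DeWeight is exact and makes one query, whereas the last column concerns $(\varepsilon,\delta)$ estimates obtained from polynomially many queries.

| $W(x_i)$ | Variables added by DeWeight | Optimal in polynomial time |
|---|---|---|
| arbitrary with $L\le \mathrm{poly}(n)$ bits | up to $nL$ | $\Theta(n/\log n)$ in the worst case |
| $2/3$ | $n$ | $\Theta(n/\log n)$ |
| $1/2+1/\lceil\sqrt n\rceil$ | $\Theta(n\log n)$ | $\Theta(\sqrt n/\log n)$ |
| $1/2+1/\lceil n/\log^2 n\rceil$ | $\Theta(n\log n)$ | $0$ |

Our first contribution is a reduction that attains these bounds (Theorem 1). It conjoins a growing sequence of random clauses to $F$ and returns a fixed nonnegative combination of the counts. Clauses of width $O(w)$ divide the required number of variables by $w$. A second construction handles weights close to $0$ or $1$.

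Our second contribution is a matching lower bound (Theorem 2). It shows that the boon of dimensionality is a provable phenomenon. For the weights $2/3$ and $1/3$ used in [8], the fastest black-box reduction with no added variables takes time $2^{\Theta(\sqrt n)}$. If only XOR constraints may be conjoined, it needs $2^{\Omega(n)}$ solver calls. Among reductions with clauses of bounded width, the $n$ variables that DeWeight adds for these weights are optimal up to a constant factor.

**Related work.** WeightMC [2] adds no variables, but its running time is at least linear in a bound on the *tilt*, the ratio of the largest to the smallest weight of an assignment. WISH [10] uses an optimization oracle. The dual approach [2, 7] slices the solutions by weight using pseudo-Boolean constraints. When their coefficients are polynomially bounded, such constraints can be encoded with $O(n)$ auxiliary variables [6, Lemma A.1]. Chandran, Gajjala and Meel [5] study the number of clauses or terms in a weight gadget. We know of no earlier polynomial-time reduction with $o(n)$ added variables for general weights.

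Auxiliary variables in CNF encodings correspond to the top gate of a depth-three circuit, and Emdin et al. [9] use this connection to bound encodings of parity. Such bounds do not cover reductions, which may be adaptive, may subtract counts, and need not encode any particular function. Our lower bound uses the switching lemma [12, 13, 15]. Our treatment of extreme weights adapts the distinctness test of Lecomte and Ramakrishnan [14], who gave depth-three circuits of size $2^{O(\sqrt n)}$ for Majority. Discrete stable laws are due to Steutel and van Harn [16]. The second-moment calculation for wide random clauses is of a kind familiar from random SAT [11].

**Organization.** Section 2 defines the model. Section 3 presents the random clause reduction, and Section 4 extends it to extreme weights. Section 5 gives the lower bound and the resulting characterization. Section 6 concludes. Full proofs are in the appendix.

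## 2 Notations and Preliminaries

Let $X=\{x_1,\dots,x_n\}$ with $n\ge4$, and let $R_F\subseteq\{0,1\}^n$ be the set of witnesses of $F$. If $F$ has further internal variables, then $R_F$ denotes the projection of its witnesses on $X$. We write $\log$ for $\log_2$.

A weight function $W$ gives rational weights in $(0,1)$ to the literals, with $W(x_i)+W(\neg x_i)=1$. Its description length is $|W|$. The weight $W(\sigma)$ of an assignment is the product of the weights of its literals. The weight of a set of assignments is the sum of their weights, and $W(F)=W(R_F)$. An $(\varepsilon,\delta)$ estimate is within a factor $1+\varepsilon$ of $W(F)$ with probability at least $1-\delta$.

By renaming literals we assume $W(x_i)\le1/2$. Put
$$\theta_i=\ln\frac{W(\neg x_i)}{W(x_i)},\qquad b_i=W(\neg x_i)-W(x_i)=\tanh\frac{\theta_i}2 .$$
Then $W(\sigma)=W(\mathbf 0)e^{-\theta\cdot\sigma}$. The *total bias* is $b=\sum_i b_i$, and the tilt is $r=\exp(\sum_i\theta_i)$. By concavity of $\tanh$,
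$$b_i\le\min(\theta_i,1)\le3b_i. \tag{1}$$

We call $W$ *$c$-moderate* if $\max_i\theta_i\le(b+\log n)^c$. With a suitable constant $c$, this covers all weights of polylogarithmic bit length. It also covers all weights of polynomial bit length when $b\ge n^{\Omega(1)}$.

For a CNF $\Omega$ over $X$ and a set $Y$ of fresh variables, let $\#\Omega(\sigma)$ be the number of assignments $y$ to $Y$ such that $(\sigma,y)$ satisfies $\Omega$.

**Definition 1.** A *black-box reduction with $d$ added variables* is a randomized algorithm that is given $W$ and accesses $F$ only through queries. Each query specifies a CNF $\Omega(X,Y)$ with $|Y|\le d$, and may depend on earlier answers.

- A *counting query* returns $\#(F\wedge\Omega)=\sum_{\sigma\in R_F}\#\Omega(\sigma)$.
- A *SAT query* also specifies any system of XOR constraints over $X\cup Y$. It returns whether $F\wedge\Omega$ has a solution satisfying this system.

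Unit clauses are XOR constraints, so SAT queries can find and enumerate witnesses. They can therefore simulate ApproxMC on $F\wedge\Omega$, with any sampling set in $X\cup Y$, at polynomial overhead. Our upper bound needs only non-adaptive counting queries, answered approximately.

A *$p$-random restriction* $\rho$ independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit. We write $\mathrm{DT}$ for decision tree depth.

**Switching lemma** ([13] for width; [15] and [12, Theorem 1.1] for size). *There is an integer $c_0\ge1$ such that, if $k\ge1$ and a CNF $\Psi$ has width at most $k$ or has at most $2^k$ clauses, then for every integer $t\ge1$,*
$$\Pr[\mathrm{DT}(\Psi|_\rho)\ge t]\le(c_0pk)^t.$$

## 3 From Discrete Integration to Model Counting via Random Clauses

Suppose that a single formula $\Omega$ has $\#\Omega(\sigma)$ proportional to $W(\sigma)$, as in [3, 8]. These multiplicities lie between $1$ and $2^d$, so $d\ge\log r$. To do better, we let the coefficients of a linear combination carry most of the range of the weights.

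**Weight-aware clauses.** We simulate the function $e^{-\phi\cdot\sigma}$ for given rationals $\phi_i\ge0$. Fix integers $B\ge\max(1,\sum_i\phi_i)$ and $w\ge2$, and a set $Y$ of $d$ fresh variables.

An *$X$-probe* is the constant *true* with probability $1/2$, the variable $x_i$ with probability $\phi_i/(2B)$, and the constant *false* with the remaining probability. A *$Y$-probe* is a uniformly random literal over $Y$. A *random clause* is the negation of the conjunction of $w$ $X$-probes and $w$ $Y$-probes, all independent. A pair $(\sigma,y)$ falsifies it with probability
$$q(\sigma)=\Big(\frac{B+\phi\cdot\sigma}{4B}\Big)^{w}\in[4^{-w},2^{-w}].$$

Draw a sequence of independent random clauses, and let $\Delta_m$ be the conjunction of the first $m$. Then $2^{-d}\#\Delta_m(\sigma)$ has mean $(1-q(\sigma))^m$.

**Recovering the weights.** Heavier assignments survive longer, but no single $m$ gives the desired proportions. The key step is to take a $w$-th root by mixing over $m$. Define
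$$G(z)=\exp\!\big(4B\,(1-(1-z)^{1/w})\big)=\sum_{m\ge0}g_mz^m .$$
Up to normalization, this is the generating function of a discrete stable law of index $1/w$ [16].

Write $1-(1-z)^{1/w}=\sum_{j\ge1}a_jz^j$. The binomial series and differentiation of $G$ give
$$a_1=\frac1w,\qquad a_{j+1}=\frac{j-1/w}{j+1}\,a_j,\qquad g_0=1,\qquad g_m=\frac{4B}m\sum_{j=1}^m j\,a_j\,g_{m-j}. \tag{2}$$
Thus every $g_m$ is a positive rational. For example, $w=2$ gives $g_1=2B$ and $g_2=2B^2+B/2$. Substituting $z=1-q(\sigma)$ yields, for every $\sigma$,
$$\sum_{m\ge0}g_m(1-q(\sigma))^m=e^{3B}e^{-\phi\cdot\sigma}. \tag{3}$$

The dominant terms of (3) have $mq(\sigma)=O(B/w)$. In those terms, a fraction $e^{-O(B/w)}$ of the assignments to $Y$ survives. About $B/w$ variables suffice to represent such a fraction, as the next lemma makes precise.

**Lemma 1.** *Let $0<\eta\le1/2$, and put*
$$\Lambda=4B/w+2\ln(1/\eta),\qquad M=\lceil4^w\Lambda\rceil,\qquad d=\lceil32\Lambda+8\ln(2/\eta^2)\rceil .$$
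*Suppose that $16\Lambda(3/4)^w\le\eta^2$. Then, for every $\sigma$, the random variable*
$$V(\sigma)=e^{-3B}2^{-d}\sum_{m=0}^Mg_m\,\#\Delta_m(\sigma)$$
*satisfies $\mathbb E\,|V(\sigma)-e^{-\phi\cdot\sigma}|\le3\eta\, e^{-\phi\cdot\sigma}$.*

With $\phi\approx\theta$ and $w=\Theta(\log n)$, this adds $O(\log r/\log n+\log n)$ variables. If the weights are bounded away from $0$ and $1$, then $\log r=O(b)$.

## 4 Extreme Weights via Distinctness Tests

When some $\theta_i$ are large, $\log r$ can greatly exceed $b$. We therefore apply Lemma 1 only to the fractional parts of the $\theta_i$. For the integer parts $u_i$, we separate the solutions according to the value of $u\cdot\sigma$. By (1), at most $3b$ of the $u_i$ are nonzero.

We use the following observation of Lecomte and Ramakrishnan [14]. If $p$ residues modulo $p$ are pairwise distinct, then their sum is $\binom p2$ modulo $p$. Random shifts make any $p$ residues distinct with probability $p!/p^p\ge e^{-p}$. So a sum of $p$ blocks can be certified by examining two blocks at a time. For counting, what matters is that this probability is the same for every input.

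**Lemma 2.** *Fix an integer $c\ge1$. Let $k\ge\log n$ be an integer, $0\le\beta\le n$, and $n^{-c}/6\le\eta\le1$. Let $u_1,\dots,u_n$ be integers in $[0,(\beta+k)^c]$, of which at most $3\beta$ are nonzero, and put $U=\sum_iu_i$.*

*In time $2^{O(k)}$ one can generate a rational $\mu>0$ and random CNFs $\Gamma_0,\dots,\Gamma_U$, each with $O(\beta/k+k)$ fresh variables, such that for every $\sigma$:*

1. *$\#\Gamma_v(\sigma)=0$ whenever $v\ne u\cdot\sigma$;*
2. *$\#\Gamma_{u\cdot\sigma}(\sigma)/\mu$ has mean $1$ and variance at most $\eta^2$.*

*The implied constants depend only on $c$.*

**The full reduction.** Algorithm 1 combines the two constructions. The parameter $k$ controls the size of the queries, and $k=\lceil\log n\rceil$ gives polynomial time.

> **Algorithm 1.** Input: $W$, a bound $\beta\ge b$, an integer $k$ and a tolerance $\varepsilon$.
>
> 1. Set $\eta=\varepsilon/6$. Compute rationals $\theta'_i\ge0$ with $\theta_i-\eta/n\le\theta_i'\le\theta_i$.
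> 2. Set $u_i=\lfloor\theta_i'\rfloor$, $\phi_i=\theta_i'-u_i$ and $B=\lceil3\beta\rceil+1$.
> 3. Generate $\Delta_0,\dots,\Delta_M$ as in Lemma 1, with $w$ a sufficiently large constant multiple of $k$.
> 4. Independently, and on different fresh variables, generate $\mu$ and $\Gamma_0,\dots,\Gamma_U$ as in Lemma 2.
> 5. Output each formula $\Gamma_v\wedge\Delta_m$ with the coefficient $W(\mathbf0)\,e^{-v-3B}\,2^{-d}g_m/\mu$.

**Theorem 1.** *For every integer $c\ge1$ there is a constant $C$ with the following property. Let $k\ge\log n$ be an integer, $n^{-c}\le\varepsilon\le1$, $b\le\beta\le n$, and $\max_i\theta_i\le(\beta+k)^c$.*

*In time $2^{Ck}\mathrm{poly}(|W|)$, without access to $F$, one can generate rationals $\lambda_1,\dots,\lambda_Q\ge0$ and random CNFs $\Omega_1,\dots,\Omega_Q$, each with at most $C\beta/k$ fresh variables, such that for every $F$,*
$$\mathbb E\,\Big|\sum_{j=1}^Q\lambda_j\,\#(F\wedge\Omega_j)-W(F)\Big|\le\varepsilon\,W(F).$$

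For moderate weights we may take $\beta=b$. For arbitrary weights of polynomial bit length we may take $\beta=n$.

Since the coefficients are nonnegative, approximate counts suffice. Apply the theorem with tolerance $\varepsilon/100$, and obtain an $(\varepsilon/10,1/(10Q))$ estimate of each count. By Markov's inequality and a union bound, the combination is an $(\varepsilon,1/5)$ estimate of $W(F)$. The median of $O(\log(1/\delta))$ repetitions is an $(\varepsilon,\delta)$ estimate.

## 5 The Necessity of Dimensionality

We now show that $b/k$ cannot be improved. The hard solution set is a union of many small affine spaces, each inside its own random subcube. All its points are light. We then translate one affine space so that it contains the heaviest point of its subcube, which increases the total weight exponentially.

Queries rarely notice this change. On almost every subcube, a CNF collapses to a shallow decision tree, and such a tree accepts equally many points of the two translates. A query with $d$ fresh variables amounts to $2^d$ CNFs, so it can detect the change in only a small fraction of the subcubes. A separate density argument handles XOR constraints.

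**Theorem 2.** *There is an absolute constant $\gamma>0$, and for every integer $c\ge1$ a constant $C$, with the following property. Let $W$ satisfy $\max_i\theta_i\le n^c$, and let $k\ge1$ be an integer. Consider a black-box reduction with $d$ added variables and at most $Q$ queries. Assume either that*

- *(a) every query CNF has at most $2^k$ clauses, and $b\ge Ck(k+\log n)$; or*
- *(b) every query CNF has width at most $k$, and $b\ge Ck^2\log n$.*

*If for every $F$ the output is within a factor $2^{\gamma b/k}$ of $W(F)$ with probability at least $2/3$, then*
$$d+\log Q\ge\gamma\,b/k .$$

The theorem places no restriction on the XOR constraints or on the computation between queries. It also does not rely on exponentially long inputs.

**Proposition 1.** *Theorem 2 remains true if correctness is required only for CNFs $F$, projected on $X$, of size $\mathrm{poly}(|W|,2^k)$ in case (a) and $\mathrm{poly}(|W|,n^k)$ in case (b).*

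Together, the two theorems give the characterization.

**Corollary 1.** *Fix $c$, $0<\varepsilon\le1$ and $0<\delta\le1/3$. Take any sequence of $c$-moderate weight functions with $|W|\le\mathrm{poly}(n)$, and consider black-box reductions that compute $(\varepsilon,\delta)$ estimates.*

1. *If $b=O(\log^2n)$, there is a polynomial-time reduction with no added variables.*
2. *If $b=\omega(\log^2n)$, there is a polynomial-time reduction with $O(b/\log n)$ added variables, and every polynomial-time reduction needs $\Omega(b/\log n)$.*
3. *If $b=\omega(\log^2n)$, the optimal running time with no added variables is $2^{\Theta(\sqrt b)}$.*
4. *If $b=\omega(\log n)$, every reduction with polynomially many queries and bounded clause width needs $\Omega(b)$ added variables.*

## 6 Conclusion

Total bias determines the dimensionality needed to reduce discrete integration to model counting. The precision of the weights does not affect it, and XOR constraints cannot replace it.

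The results have limitations. The polynomial in Theorem 1 has large degree, and we make no claim about practical performance. The reduction is randomized and approximate, and we do not know whether an exact reduction can attain the same bound. For weights of polynomial bit length that are not moderate, taking $\beta=\max(b,n^\alpha)$ loses an additive $O(n^\alpha)$ variables, for any fixed $0<\alpha\le1$. Finally, the lower bound concerns Definition 1. It does not cover reductions that inspect $F$ or use several copies of it in one query. Nor does it cover exact counters that accept XOR constraints or project away added variables.

## References

[1] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.

[2] S. Chakraborty, D. J. Fremont, K. S. Meel, S. A. Seshia and M. Y. Vardi. Distribution-aware sampling and weighted model counting for SAT. *AAAI*, 2014.

[3] S. Chakraborty, D. Fried, K. S. Meel and M. Y. Vardi. From weighted to unweighted model counting. *IJCAI*, 2015.

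[4] S. Chakraborty, K. S. Meel and M. Y. Vardi. Algorithmic improvements in approximate counting for probabilistic inference: From linear to logarithmic SAT calls. *IJCAI*, 2016.

[5] L. S. Chandran, R. Gajjala and K. S. Meel. CNFs and DNFs with exactly $k$ solutions. *SAT*, 2025.

[6] S. Chen, T. Jiang and Y. Zhu. Subexponential-time exact-one hitting set. arXiv:2611.00994, 2026.

[7] A. de Colnet and K. S. Meel. Dual hashing-based algorithms for discrete integration. *CP*, 2019.

[8] J. M. Dudek, D. Fried and K. S. Meel. Taming discrete integration via the boon of dimensionality. *NeurIPS*, 2020.

[9] G. Emdin, A. S. Kulikov, I. Mihajlin and N. Slezkin. CNF encodings of parity. *MFCS*, 2022.

[10] S. Ermon, C. P. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. *ICML*, 2013.

[11] A. Frieze and N. C. Wormald. Random $k$-SAT: A tight threshold for moderately growing $k$. *Combinatorica* 25, 2005.

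[12] P. Harsha, T. Molli and A. Shankar. Criticality of $\mathrm{AC}^0$-formulae. *CCC*, 2023. arXiv:2212.08397.

[13] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[14] V. Lecomte and P. Ramakrishnan. Optimal shallow circuits for Majority. arXiv:2609.34029, 2026.

[15] B. Rossman. Criticality of regular formulas. *CCC*, 2019.

[16] F. W. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. *Annals of Probability* 7, 1979.

[17] A. C. Yao. On the evaluation of powers. *SIAM Journal on Computing* 5, 1976.

## A Full Proofs

### A.1 Proof for Lemma 1

Fix $\sigma$. Write $q=q(\sigma)$ and $Z_m=2^{-d}\#\Delta_m(\sigma)$, so that $\mathbb EZ_m=(1-q)^m$.

**Terms with $mq\le\Lambda$.** Suppose $y,y'\in\{0,1\}^d$ agree on a fraction $\alpha$ of their coordinates. A $Y$-probe is true under both with probability $\alpha/2$. Hence a random clause is falsified by both $(\sigma,y)$ and $(\sigma,y')$ with probability $q\alpha^w$. Since $q\le1/2$, it is satisfied by both with probability
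$$1-2q+q\alpha^w\le(1-q)^2(1+4q\alpha^w).$$

For independent uniform $y$ and $y'$, Hoeffding's inequality gives $\Pr[\alpha>3/4]\le e^{-d/8}$. Therefore
$$\frac{\mathbb EZ_m^2}{(\mathbb EZ_m)^2}\le\mathbb E_{y,y'}\,e^{4\Lambda\alpha^w}\le e^{4\Lambda(3/4)^w}+e^{4\Lambda-d/8}\le e^{\eta^2/4}+\frac{\eta^2}2\le1+\eta^2 .$$
By Cauchy–Schwarz,
$$\mathbb E\,|Z_m-(1-q)^m|\le\eta(1-q)^m. \tag{4}$$
All these indices satisfy $m\le M$, because $q\ge4^{-w}$.

**Terms with $mq>\Lambda$.** We have $1-q\le(1-q/2)^2\le(1-q/2)e^{-q/2}$. As the $g_m$ are nonnegative,
$$\sum_{m>\Lambda/q}g_m(1-q)^m\le e^{-\Lambda/2}\,G(1-q/2).$$
Moreover, $q^{1/w}\le1/2$ and $1-2^{-1/w}\le1/w$, so
$$\ln\frac{G(1-q/2)}{G(1-q)}=4Bq^{1/w}(1-2^{-1/w})\le\frac{2B}w .$$
The choice of $\Lambda$ now gives
$$\sum_{m>\Lambda/q}g_m(1-q)^m\le\eta\,G(1-q). \tag{5}$$

**Combining the terms.** Compare $\sum_{m\le M}g_mZ_m$ with $G(1-q)=\sum_mg_m(1-q)^m$. By (4), the indices with $mq\le\Lambda$ contribute at most $\eta G(1-q)$ to the expected absolute difference. Every other index contributes at most $2g_m(1-q)^m$, whether or not it exceeds $M$. By (5), the total is at most $3\eta G(1-q)$. Multiplying by $e^{-3B}$ and using (3) proves the lemma. ∎

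### A.2 Proof for Lemma 2

Note that $k\ge2$. Call a linear form *small* if it has at most $k^2$ variables and integer coefficients in $[0,k^{4c}]$.

**Decomposition.** We first write
$$u\cdot x=\sum_{j=1}^Jh_jL_j(x),\qquad 1\le J=O(1+\beta/k^2), \tag{6}$$
with small forms $L_j$ and positive integers $h_j$. If $u=0$, take one zero form.

If $\beta\le k^3$, then $u_i\le(k^3+k)^c\le k^{4c}$. It suffices to split the support of $u$ into at most $\lceil3\beta/k^2\rceil$ sets of size at most $k^2$, and to take $h_j=1$.

If $\beta>k^3$, we group equal digits, as in Yao's method for evaluating powers [17]. Let $P=\lceil\beta/k^2\rceil>\beta^{1/3}>2$. Then $u_i\le(2\beta)^c<P^{4c}$, so $u_i$ has at most $4c$ digits in base $P$. For each position $s$ and nonzero digit $a$, split the variables having digit $a$ in position $s$ into sets of size $k^2$ and at most one smaller set. Each set contributes the sum of its variables as a small form, with multiplier $aP^s$. Each position yields at most $3\beta/k^2+P$ forms, which proves (6).

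**Testing one small form.** By Bertrand's postulate, there is a set $\mathcal P$ of $4c+3$ primes in $(k,2^{4c+3}k]$. Their product exceeds $k^{4c+2}$, which bounds every value of a small form $L$. Write $L=\ell_1+\dots+\ell_k$, where each $\ell_i$ has at most $k$ variables. Set $\ell_i=0$ for $i>k$.

A *seed* consists of residues $s_{p,i}\in\mathbb Z_p$ for $p\in\mathcal P$ and $1\le i\le p$. Following [14], the seed *accepts* $\sigma$ if, for each $p\in\mathcal P$, the $p$ residues $\ell_i(\sigma)+s_{p,i}$ are pairwise distinct modulo $p$. For every $\sigma$, a uniform seed accepts with probability exactly
$$\pi=\prod_{p\in\mathcal P}\frac{p!}{p^p}\ge2^{-O(k)} .$$

Acceptance implies $L(\sigma)\equiv\binom p2-\sum_is_{p,i}\pmod p$ for all $p\in\mathcal P$. Let the *label* of the seed be the least nonnegative integer with these residues. By the Chinese remainder theorem, every seed that accepts $\sigma$ has label $L(\sigma)$.

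**The formulas.** Put $\kappa=\lceil\log(2J/(\pi\eta^2))\rceil=O(k)$. For each $j$, draw a list of $2^\kappa$ uniform seeds for $L_j$, with all draws independent. Introduce a $\kappa$-bit index $y_j$ and a register $z_j$ of $\lceil\log(U+2)\rceil=O(k)$ bits. With $z_0=0$, the formula $\Gamma_v$ states that:

- for each $j$, seed number $y_j$ of list $j$ accepts the assignment to $X$;
- for each $j$, $z_j$ equals $z_{j-1}$ plus $h_j$ times the label of that seed;
- $z_J=v$.

Each distinctness condition involves only $y_j$ and two of the blocks $\ell_i$. Thus $\Gamma_v$ is a conjunction of $O(Jk^2)$ constraints on $O(k)$ variables each. We convert each constraint to CNF using its truth table, without further variables. This takes total time $2^{O(k)}$ and uses $O(Jk)=O(\beta/k+k)$ fresh variables.

Fix $\sigma$, and let $N_j$ be the number of seeds in list $j$ that accept it. Each choice of accepting indices forces the registers to hold the partial sums of (6), which lie in $[0,U]$. So $\#\Gamma_v(\sigma)$ equals $\prod_jN_j$ if $v=u\cdot\sigma$, and equals $0$ otherwise.

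The $N_j$ are independent binomial variables with mean $2^\kappa\pi$. With $\mu=(2^\kappa\pi)^J$, the variable $\mu^{-1}\prod_jN_j$ has mean $1$ and variance at most
$$\Big(1+\frac1{2^\kappa\pi}\Big)^J-1\le e^{\eta^2/2}-1\le\eta^2 . \qquad ∎$$

### A.3 Proof for Theorem 1

Run Algorithm 1. By (1), we have $\sum_i\phi_i\le3\beta\le B$, and at most $3\beta$ of the $u_i$ are nonzero. Hence Lemma 2 applies. Since $\Lambda$ and $1/\eta$ are polynomially bounded in $n$ and $k\ge\log n$, a sufficiently large constant multiple $w$ of $k$ satisfies the hypothesis of Lemma 1.

To make the coefficients rational, round each factor $e^{-v-3B}$ down, losing a factor of at most $e^\eta$.

**Accuracy.** Fix $\sigma$. The two constructions use different fresh variables, so
$$\#(\Gamma_v\wedge\Delta_m)(\sigma)=\#\Gamma_v(\sigma)\cdot\#\Delta_m(\sigma).$$
Only $v=u\cdot\sigma$ contributes. The total contribution of $\sigma$ to the estimate is therefore $W(\sigma)\,\xi S_1S_2$, where
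$$S_1=\#\Gamma_{u\cdot\sigma}(\sigma)/\mu,\qquad S_2=e^{\phi\cdot\sigma}V(\sigma),$$
and the deterministic factor $\xi\in[e^{-\eta},e^\eta]$ accounts for both roundings.

The variables $S_1$ and $S_2$ are independent, and $S_1\ge0$. Lemmas 1 and 2 give
$$\mathbb E|S_1S_2-1|\le\mathbb ES_1\cdot\mathbb E|S_2-1|+\mathbb E|S_1-1|\le4\eta .$$
As $\eta\le1/6$,
$$\mathbb E|\xi S_1S_2-1|\le4\eta e^\eta+e^\eta-1\le6\eta=\varepsilon .$$
Multiplying by $W(\sigma)$ and summing over $\sigma\in R_F$ proves the error bound.

**Resources.** Both $M$ and $U$ are at most $2^{O(k)}$. The numbers $j!\,w^ja_j$ are integers, so by induction using (2), the numbers $m!\,w^mg_m$ are integers. Also $g_m\le G(1)=e^{4B}$. Hence (2) can be evaluated exactly in time $2^{O(k)}$.

Each formula has at most $C'(\beta/k+k)$ fresh variables, for an integer $C'$ depending only on $c$. Select $C'k$ of them, or all of them if there are fewer. Replace the formula by all its restrictions on the selected variables, giving each the original coefficient. The linear combination is unchanged, and the number of formulas grows by a factor of at most $2^{C'k}$. At most $C'\beta/k$ fresh variables remain. ∎

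### A.4 Proof for Theorem 2

**Parameters.** Put
$$p=\frac1{2c_0k},\qquad t=\Big\lfloor\frac{pb}{128}\Big\rfloor,\qquad K=2n^{c+1}+1,\qquad J=2^{5t},\qquad\zeta=2^{-t/3}.$$
Since $p\le1/2$ and $b\le n$, we have $n\ge256t$.

A *test* is a pair $H=(\Psi,E)$. Here $\Psi$ is a CNF over $X$ obeying the bound in (a) or (b), and $E\subseteq\mathbb F_2^n$ is the solution set of an XOR system. We identify $\Psi$ with its solution set, and write $\sigma\in H$ for $\sigma\in\Psi\cap E$.

There are at most $(3^n+1)^{2^k}$ choices of $\Psi$ in case (a), and at most $2^{(2n+1)^k}$ in case (b). There are at most $2^{(n+1)^2}$ choices of $E$. So there are at most $2^\ell$ tests, for an integer $\ell\ge(n+1)^2$ that is $(n2^k)^{O(1)}$ in case (a) and $n^{O(k)}$ in case (b). For sufficiently large $C$, the hypothesis on $b$ ensures
$$t\ge100,\qquad K\le2^{t/100},\qquad\ell\le2^{t/2}. \tag{7}$$

**Random pieces.** For a restriction $\rho$ and $v\in\mathbb F_2^n$, let $\rho[v]$ agree with $\rho$ on the fixed coordinates and with $v$ on the free ones. Thus $\rho[\mathbf0]$ is a heaviest point of the subcube of $\rho$.

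Since $\log r\le K-1$, there is a rational $w_0>0$ such that a $p$-random restriction satisfies
$$w_0\le W(\rho[\mathbf0])\le2w_0 \tag{8}$$
with probability at least $1/K$. From now on, $\rho$ is conditioned on (8). This multiplies the probability of any event by at most $K$. In particular, for every test, the switching lemma gives
$$\Pr[\mathrm{DT}(\Psi|_\rho)\ge t]\le K2^{-t}. \tag{9}$$

A *piece* consists of $\rho$ and independent uniform vectors $v_0,v_1,\dots,v_{3t}\in\mathbb F_2^n$. For $z\in\mathbb F_2^{3t}$ put $v(z)=\sum_{i=1}^{3t}z_iv_i$, and define
$$A=\{\rho[v_0+v(z)]:z\in\mathbb F_2^{3t}\},\qquad A'=\{\rho[v(z)]:z\in\mathbb F_2^{3t}\}.$$
These sets are images of affine maps with the same linear part. Hence $|A|=|A'|$, and a uniform $z$ gives a uniform element of each.

Let $\nu(H)=\Pr[\rho[v_0]\in H]$. Call $H$ *dense* if $\nu(H)\ge2^{-4t}$, and *sparse* otherwise. A test $H=(\Psi,E)$ *detects* a piece if either

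- $|A\cap\Psi|\ne|A'\cap\Psi|$, or
- $H$ is sparse and contains a point of $A'$.

**Lemma 3.** *Every test detects a random piece with probability at most $\zeta$.*

*Proof.* Consider the first condition, and fix $\rho$ with $\mathrm{DT}(\Psi|_\rho)<t$. The function $f(v)=\Psi(\rho[v])$ is a sum of at most $2^t$ leaf indicators, each depending on at most $t$ bits. It therefore has at most $4^t$ nonzero Fourier coefficients.

A nontrivial character equals $1$ on all of $v_1,\dots,v_{3t}$ with probability $2^{-3t}$. So, with probability at least $1-2^{-t}$, this happens for no nontrivial character appearing in $f$. In that event, $f$ has the same average on every coset of the span of $v_1,\dots,v_{3t}$, which gives $|A\cap\Psi|=|A'\cap\Psi|$. By (9), the first condition has probability at most $(K+1)2^{-t}$.

For the second condition, we claim that every test satisfies
$$\Pr[\rho[\mathbf0]\in H]\le K(3/4)^t+4^t\nu(H). \tag{10}$$
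We may assume that $E$ is nonempty.

Suppose first that $E$ has codimension at least $t$. Then, on $E$, some $t$ coordinates are determined by the others. Before conditioning, the coordinates of $\rho[\mathbf0]$ are independent, and each takes either value with probability at most $(1+p)/2\le3/4$. Hence $\Pr[\rho[\mathbf0]\in E]\le K(3/4)^t$.

Suppose next that $E$ has codimension less than $t$. Fix $\rho$ with $\rho[\mathbf0]\in H$ and $\mathrm{DT}(\Psi|_\rho)<t$. Consider the vectors $v$ that follow the same decision path as $\mathbf0$ and satisfy $\rho[v]\in E$. They form a linear subspace of codimension at most $2t$, and all of them have $\rho[v]\in H$. Consequently,
$$\nu(H)\ge4^{-t}\Pr\big[\rho[\mathbf0]\in H\text{ and }\mathrm{DT}(\Psi|_\rho)<t\big].$$
Together with (9), this proves (10).

For $z\ne0$, the vector $v(z)$ is uniform and independent of $\rho$, so $\Pr[\rho[v(z)]\in H]=\nu(H)$. A sparse test therefore meets $A'$ with probability at most $K(3/4)^t+2^{-2t}+2^{-t}$.

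The two conditions together have probability at most $(2K+3)(3/4)^t$, which is at most $\zeta$ by (7). ∎

**Lemma 4.** *There are $J$ pieces, with restrictions $\rho_j$ and sets $A_j,A_j'$, such that:*

1. *the subcubes of the $\rho_j$ are pairwise disjoint;*
2. *every point of every $A_j$ has weight at most $2w_0e^{-32t}$;*
3. *every dense test meets some $A_j$;*
4. *every test detects at most $2\zeta J$ of the pieces.*

*Proof.* Draw the pieces independently.

Two unconditioned restrictions fix a given coordinate to opposite values with probability $(1-p)^2/2\ge1/8$. So property 1 fails with probability at most
$$J^2K^2(7/8)^n\le2^{10t}K^2e^{-32t}.$$

For property 2, take an unconditioned $\rho$ and a uniform $v$. Let $\chi_i$ indicate that coordinate $i$ is free and that $v$ has a $1$ there. The $\chi_i$ are independent with mean $p/2$, and by (1),
$$\ln\frac{W(\rho[\mathbf0])}{W(\rho[v])}=\sum_i\theta_i\chi_i\ge\sum_ib_i\chi_i .$$
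The last sum has terms in $[0,1]$ and mean $pb/2\ge64t$. By Chernoff's bound, it is less than $32t$ with probability at most $e^{-8t}$. Each vector $v_0+v(z)$ is uniform, and there are $2^{8t}$ pairs $(j,z)$. So property 2 fails with probability at most $K2^{8t}e^{-8t}$.

A fixed dense test misses the points $\rho[v_0]$ of all the pieces with probability at most $\exp(-2^{-4t}J)=\exp(-2^t)$. By Lemma 3 and Chernoff's bound, a fixed test detects more than $2\zeta J$ pieces with probability at most $\exp(-\zeta J/3)\le\exp(-2^t)$. Hence property 3 or 4 fails with probability at most $2^{\ell+1}\exp(-2^t)$.

By (7), these failure probabilities sum to less than $1$. ∎

**The hard instances.** Fix the pieces of Lemma 4, and define the solution sets
$$R_0=\bigcup_{j=1}^JA_j,\qquad R_j=(R_0\setminus A_j)\cup A_j'\quad(1\le j\le J).$$
Property 2 gives $W(R_0)\le2^{8t+1}e^{-32t}w_0$. On the other hand, $W(R_j)\ge w_0$, because $\rho_j[\mathbf0]\in A_j'$. Thus $W(R_j)>4^tW(R_0)$, and no number is within a factor $2^t$ of both.

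We show that any one query distinguishes $R_0$ from at most $2^{d+1}\zeta J$ of the sets $R_j$. Substituting an assignment $y$ for its fresh variables gives a test $H_y=(\Psi_y,E_y)$, where $E_y=\mathbb F_2^n$ for a counting query. By property 4, at most $2^{d+1}\zeta J$ pieces are detected by some $H_y$. There are three cases.

- A counting query on a set $R$ returns $\sum_y|R\cap\Psi_y|$. By property 1, the answers on $R_0$ and $R_j$ agree unless some $H_y$ detects piece $j$.
- If a SAT query is unsatisfiable on $R_0$, then every $H_y$ is sparse, by property 3. The query stays unsatisfiable on $R_j$ unless some $H_y$ detects piece $j$.
- If a SAT query is satisfiable on $R_0$, fix one witness. It belongs to all but at most one of the $R_j$, and $1\le2^{d+1}\zeta J$.

Now fix the random choices of the reduction and run it on $R_0$. For all but a fraction $Q2^{d+1}\zeta$ of the indices $j$, every query of this run has the same answer on $R_j$. For such $j$ the two runs coincide. Averaging over the random choices, there is an index $j$ for which the outputs on $R_0$ and $R_j$ differ with probability at most $Q2^{d+1}\zeta$.

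If the reduction achieves a factor $2^t$ with probability at least $2/3$ on each input, then both runs succeed with probability at least $1/3$. In that event their outputs differ. Hence $Q2^{d+1}\zeta\ge1/3$, and
$$d+\log Q\ge t/3-\log6\ge t/4 .$$
Since $t\ge b/(512c_0k)$, the theorem follows with $\gamma=1/(2048c_0)$. ∎

### A.5 Proof for Proposition 1

We choose the pieces with limited independence. We use the following bound [1, Lemma 2.3]. If $m\ge4$ is even and $S$ is a sum of $m$-wise independent variables in $[0,1]$, then for every $a>0$,
$$\Pr[|S-\mathbb ES|\ge a]\le8\Big(\frac{m\,\mathbb ES+m^2}{a^2}\Big)^{m/2}. \tag{11}$$

By rejection sampling for (8), a circuit of size $\mathrm{poly}(|W|)$ samples a piece within statistical distance $2^{-n}\le2^{-256t}$. Say it uses $s\ge n$ random bits. Generate piece $j$ from the value, at the $j$-th field element, of a random polynomial of degree less than $m=2\ell$ over $\mathbb F_{2^s}$. The pieces are then $m$-wise independent.

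The arguments for properties 1 and 2 of Lemma 4 use only pairwise independence. The sampling error increases their total failure probability by at most $(2J^2+J)2^{-n}$.

For property 3, let $S$ count the pieces whose point $\rho[v_0]$ lies in a given dense test. Then $\mathbb ES\ge2^{t-1}$, and we take $a=\mathbb ES$. For property 4, let $S$ count the pieces detected by a given test. Then $\mathbb ES\le3\zeta J/2$, and we take $a=\zeta J/2$.

In both cases, (7) makes the fraction in (11) at most $1/8$. A union bound over the tests gives failure probability at most $2^{\ell+1}\cdot8^{1-\ell}$. So some polynomial yields all four properties.

Fix this polynomial. For each $0\le i\le J$, the set $R_i$ is the range of a circuit of size $\mathrm{poly}(|W|,\ell)$ with inputs $(j,z)$. The circuit generates piece $j$, and outputs $\rho[v(z)]$ if $j=i$ and $\rho[v_0+v(z)]$ otherwise. Its Tseitin encoding, with the outputs identified with $X$, is a CNF of the stated size whose projection on $X$ is $R_i$. The proof of Theorem 2 uses only these instances. ∎

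### A.6 Proof for Corollary 1

For the upper bounds, apply Theorem 1 with $\beta=b$. The choice $k=\lceil\log n\rceil$ gives polynomial time and $O(b/\log n)$ added variables, as required in part 2.

A query with $d$ fresh variables is a sum of $2^d$ queries with none. If $b=O(\log^2n)$, this expansion is polynomial, which proves part 1. With $k=\lceil\sqrt b+\log n\rceil$, the same expansion gives the upper bound in part 3.

For the lower bounds, moderation implies $\max_i\theta_i\le n^{2c}$, so Theorem 2 applies. Let $C$ be its constant. In each case below, its hypothesis on $b$ holds for large $n$, and $2^{\gamma b/k}\ge1+\varepsilon$.

For part 2, suppose the reduction runs in time $n^a$, and take $k=\lceil a\log n\rceil$ in case (a). Then
$$d\ge\gamma b/k-a\log n=\Omega(b/\log n).$$

For part 3, take $k=\lfloor\sqrt{b/(2C)}\rfloor$, which is at least $\log n$ for large $n$. Either some query has more than $2^k$ clauses, or case (a) gives $Q\ge2^{\gamma b/k}$. In both cases the running time is $2^{\Omega(\sqrt b)}$.

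Part 4 is case (b) with constant $k$ and $\log Q=O(\log n)$. ∎
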